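# Prediction error certificates for PINNs that are optimal up to a universal factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posteriori estimates for physics-informed neural networks (PINNs) turn residual norms into a bound on the prediction error. For linear boundary and initial value problems, Hillebrecht and Unger gave such a bound, which charges the full time derivative of the boundary residual. Under the same assumptions, we construct an estimator that is never larger. For every system and every residual, it is within a universal factor of the worst error compatible with the measured norms. The factor is 9 in Banach spaces. In Hilbert spaces, a weighted Gramian achieves the factor $3\sqrt{\pi/2}<3.76$. The boundary contribution can be certified from a single discretization, without analyticity, stability, or admissibility. For self-adjoint generators, we also give a closed formula that is within a factor 4 of the best derivative-free bound.

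## 1. Introduction

Physics-informed neural networks [RPK19] approximate solutions of partial differential equations by minimizing residuals. To trust a trained network, one needs an *a posteriori* bound on its error. Such bounds have been derived from semigroup theory [HU25a, HU25b], from Riesz representations of the residual [ERU25], and from formally verified residual norms [MFDL26]. Two-sided bounds for ordinary differential equations appear in [HAB26].

We work in the semigroup setting. Let $Z$ and $U$ be Banach spaces, and consider on $[0,T]$ the *boundary and initial value problem* (BIVP)
$$
\dot z=\mathfrak A z,\qquad \mathfrak D z=z_{\mathrm b},\qquad z(0)=z_0, \tag{1.1}
$$
with linear operators $\mathfrak A\colon D(\mathfrak A)\subseteq Z\to Z$ and $\mathfrak D\colon D(\mathfrak A)\to U$. A prediction $\tilde z$ solves
$$
\dot{\tilde z}=\mathfrak A\tilde z+\delta,\qquad \mathfrak D\tilde z=z_{\mathrm b}+\delta_{\mathrm b},\qquad \tilde z(0)=z_0+\delta_0, \tag{1.2}
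$$
with residuals $\delta,\delta_{\mathrm b},\delta_0$ that can be evaluated. Our starting point is the following bound. It uses a right inverse $\mathfrak D_0$ of $\mathfrak D$, called a lifting, and growth constants $M,\omega$ of the semigroup.

**Theorem 1.1** ([HU25b, Thm. 3.1]). *Let Assumption 2.1 below hold, and let $z_{\mathrm b},\delta_{\mathrm b}\in W^{1,1}(0,T;U)$ and $\delta\in L^1(0,T;Z)$. Then the mild solutions satisfy $\|\tilde z(t)-z(t)\|\le\varepsilon(t)$, where*
$$
\begin{aligned}
\varepsilon(t):={}&\|\mathfrak D_0\|\|\delta_{\mathrm b}(t)\|+Me^{\omega t}\|\delta_0-\mathfrak D_0\delta_{\mathrm b}(0)\|\\
&+\int_0^tMe^{\omega(t-s)}\big(\|\mathfrak A\mathfrak D_0\|\|\delta_{\mathrm b}(s)\|+\|\mathfrak D_0\|\|\dot\delta_{\mathrm b}(s)\|+\|\delta(s)\|\big)\,ds .
\end{aligned}
$$

For systems that are input-to-state stable (ISS), the boundary terms can be replaced by a gain $\gamma(\|\delta_{\mathrm b}\|_{L^\infty})$ [HU25a]. Combining this removal of $\dot\delta_{\mathrm b}$ with numerical approximation is posed as an open problem in [HU25b, Sec. 5]. The subsequent paper [HU26] treats analytic semigroups. It assumes uniformly sectorial discretizations and a lifting with fractional regularity, and obtains a valid gain as a limit of discrete quantities.

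These results do not say how far the bounds are from the best possible one. We therefore compare estimators with the *worst-case error* $\mathcal W(t)$: the largest error that the given system can produce from residuals whose norms never exceed the measured ones. We prove the following.

1. Theorem 3.3 gives, under the assumptions of Theorem 1.1, a bound that is at most $\min\{\varepsilon(t),9\,\mathcal W(t)\}$. In Hilbert spaces, a Gramian gives a bound that is at most $\min\{\varepsilon(t),3.76\,\mathcal W(t)\}$. Proposition 3.4 extends the comparison to residuals with exactly the measured norms.
2. Theorem 3.6 and Proposition 3.7 certify the boundary contribution from one discretization, with no passage to a limit. For admissible systems on Hilbert spaces with compact $\mathfrak D_0$ and $\mathfrak A\mathfrak D_0$, the weight of $\dot\delta_{\mathrm b}$ can be made arbitrarily small. This answers the problem above for that class, whether or not the semigroup is analytic.
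3. For self-adjoint generators, Theorem 3.8 determines the best derivative-free bound up to a factor 4, in terms of one scalar function. For the heat equation of [HU25b], the formula is exact.
4. For a Schrödinger equation, we exhibit residuals for which our bound stays within a factor 7 of the true error. For these residuals the overestimation in Theorem 1.1 is unbounded, whichever lifting is chosen, and no ISS gain exists.

Our main tool is a version of Fattorini's lifting [Fat68] that evolves in time at a rate read off from the residual. The passage to Gramians is the little Grothendieck inequality [Pis12, Sec. 5], known in optimization through [Nes98]. That inequality does not apply directly, because the constraints on $\delta_{\mathrm b}$ and $\dot\delta_{\mathrm b}$ are coupled. For general families of quadratic constraints, semidefinite bounds lose a factor that grows with the number of constraints [NRT99, JKN21]. Lemma 3.2 shows that the present constraints can be decoupled at a constant cost. For the related control problem of worst-case outputs under magnitude and rate limits, see [Kha06].

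**Notation.** All spaces are real; complex spaces are regarded as real ones. We fix $t\in(0,T]$ and consider functions on $[0,t]$. The space $W^{1,1}$ of indefinite Bochner integrals carries the norm $\|u\|_W:=\|u(0)\|+\int_0^t\|\dot u\|\,ds$. Pointwise relations between integrable functions hold almost everywhere.

## 2. Prerequisites

We recall the solution concept, define the benchmark for optimality, and introduce two norms of integral kernels.

### 2.1. Mild solutions

**Assumption 2.1.** The operator $\mathcal A:=\mathfrak A|_{\ker\mathfrak D}$ generates a strongly continuous semigroup $\mathcal S$ with $\|\mathcal S(s)\|\le Me^{\omega s}$. There is a linear map $\mathfrak D_0\colon U\to D(\mathfrak A)$ with $\mathfrak D\mathfrak D_0=I$ and $\mathfrak D_0,\mathfrak A\mathfrak D_0\in\mathcal L(U,Z)$.

This assumption is in force throughout. Theorem 1.1 measures the initial residual by $\delta_0-\mathfrak D_0\delta_{\mathrm b}(0)$, whereas ISS bounds use $\delta_0$. To cover both, fix $J\in\{0,\mathfrak D_0\}$ and put
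$$
u:=\delta_{\mathrm b},\qquad \xi:=\delta_0-Ju(0).
$$
A *residual* is any triple $(\xi,\delta,u)\in Z\times L^1(0,t;Z)\times W^{1,1}(0,t;U)$. By the definition of mild solutions [HU25b, Def. 2.4], the associated error $\mathrm e=\tilde z-z$ is
$$
\mathrm e(t)=\mathcal S(t)\xi+\int_0^t\mathcal S(t-s)\delta(s)\,ds+\Phi u, \tag{2.1}
$$
where the bounded operator $\Phi\colon W^{1,1}\to Z$ is given by
$$
\Phi u:=\mathfrak D_0u(t)+\mathcal S(t)(J-\mathfrak D_0)u(0)+\int_0^t\mathcal S(t-s)\big(\mathfrak A\mathfrak D_0u(s)-\mathfrak D_0\dot u(s)\big)\,ds .
$$

### 2.2. The worst-case error

**Definition 2.2.** The *profile* of a residual consists of
$$
r_0:=\|\xi\|,\qquad r(s):=\|\delta(s)\|,\qquad a(s):=\|u(s)\|,\qquad b(s):=\|\dot u(s)\|.
$$
Put $\mathcal B:=\{\hat u\in W^{1,1}:\|\hat u\|\le a,\ \|\dot{\hat u}\|\le b\}$. The *worst-case error* $\mathcal W(t)$ is the supremum of the norm of (2.1) over all residuals $(\hat\xi,\hat\delta,\hat u)$ with $\|\hat\xi\|\le r_0$, $\|\hat\delta\|\le r$, and $\hat u\in\mathcal B$. Its boundary part is $\mathcal W_{\mathrm b}(t):=\sup_{\hat u\in\mathcal B}\|\Phi\hat u\|$.

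Any bound that holds for all residuals and is monotone in the profile is at least $\mathcal W(t)$. This includes Theorem 1.1, every ISS bound, and every bound by weighted $L^p$-norms of $\delta$, $u$, and $\dot u$.

The function $a$ is absolutely continuous with $|\dot a|\le b$. Moreover, $b=0$ almost everywhere on $\{a=0\}$, since $u$ is differentiable almost everywhere and has only countably many isolated zeros.

### 2.3. Kernels and weighted Gramians

Let $X$ be a finite disjoint union of compact intervals, with Lebesgue measure, and points, with unit mass. A *kernel* $K$ is, on each component of $X$, a strongly continuous map into $\mathcal L(U,Z)$ or $\mathcal L(Z)$. For an *amplitude* $0\le m\in L^1(X)$, define
$$
N(K,m):=\sup_{\|z^*\|\le1}\int_Xm\,\|K^*z^*\|\,dx=\sup_{\|y\|\le m}\Big\|\int_XKy\,dx\Big\|. \tag{2.2}
$$
To see that the suprema agree, fix $z^*$. The function $\|K^*z^*\|$ is the supremum of the continuous functions $\langle z^*,Kg\rangle$ over unit vectors $g$. By Lindelöf's theorem, countably many $g$ suffice. Choosing at each $x$ the first nearly maximizing one gives a measurable, nearly optimal $y$ with $\|y\|=m$.

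If $Z$ and $U$ are Hilbert spaces, we also define
$$
\Gamma(K,m):=\inf_q\Big(\|G_q\|\int_Xmq\,dx\Big)^{1/2},\qquad G_q:=\int_X\frac mq\,KK^*\,dx .
$$
Here $q$ ranges over positive measurable weights that are bounded and bounded away from zero, and $G_q$ is a weak integral. Under the normalization $\int mq=1$, this is a convex minimization problem.

**Lemma 2.3.** *In Hilbert spaces,*
$$
N(K,m)\le\Gamma(K,m)\le\min\Big\{\sqrt{\pi/2}\;N(K,m),\ \int_Xm\|K\|\,dx\Big\}.
$$

This form of the little Grothendieck inequality is proved in Appendix A.

## 3. Error estimation and numerical approximation of the certificate

We first replace the fixed lifting by a moving one. For $\lambda\in L^1(0,t)$ and $\vartheta\in[0,1]$, put $\Lambda(s):=\int_0^s\lambda\,d\sigma$, $R(s):=(1-\vartheta)\mathfrak A\mathfrak D_0-\lambda(s)\mathfrak D_0$, and
$$
L(s):=\mathfrak D_0+e^{-\Lambda(s)}\mathcal S(s)(J-\mathfrak D_0)+\int_0^se^{\Lambda(\sigma)-\Lambda(s)}\mathcal S(s-\sigma)R(\sigma)\,d\sigma .
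$$
The map $L$ is strongly continuous. For $\vartheta=0$, it is the mild solution of $\dot L=(\mathfrak A-\lambda)L$, $\mathfrak DL=I$, $L(0)=J$.

**Lemma 3.1.** *Every residual satisfies*
$$
\mathrm e(t)=L(t)u(t)+\mathcal S(t)\xi+\int_0^t\mathcal S(t-s)\big[\delta+\vartheta\mathfrak A\mathfrak D_0u-L(\dot u-\lambda u)\big](s)\,ds. \tag{3.1}
$$

*Proof.* The map $Y(s):=\mathcal S(t-s)(L(s)-\mathfrak D_0)$ is strongly absolutely continuous, with $\dot Y=-\lambda Y+\mathcal S(t-s)R$. Integrating the derivative of $Yu$ gives
$$
0=(L(t)-\mathfrak D_0)u(t)-\mathcal S(t)(J-\mathfrak D_0)u(0)-\int_0^t\mathcal S(t-s)\big[(L-\mathfrak D_0)(\dot u-\lambda u)+Ru\big]\,ds .
$$
Adding this identity to (2.1) yields (3.1). ∎

The profile controls $\dot u-\lambda u$. Indeed, $\|\dot u-\lambda u\|\le\beta_\lambda$ with
$$
\beta_\lambda:=\begin{cases}(b^2-2\lambda a\dot a+\lambda^2a^2)^{1/2}&\text{if $U$ is a Hilbert space},\\ b+|\lambda|a&\text{otherwise}.\end{cases}
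$$
Thus (3.1) has the form $\mathrm e(t)=\int_XK_{\lambda,\vartheta}\,y\,dx$ with $\|y\|\le m_\lambda$, where $X$ has five components:

| component | $K_{\lambda,\vartheta}$ | $y$ | $m_\lambda$ |
|---|---|---|---|
| point | $L(t)$ | $u(t)$ | $a(t)$ |
| point | $\mathcal S(t)$ | $\xi$ | $r_0$ |
| $[0,t]$ | $\mathcal S(t-s)$ | $\delta$ | $r$ |
| $[0,t]$ | $\vartheta\,\mathcal S(t-s)\mathfrak A\mathfrak D_0$ | $u$ | $a$ |
| $[0,t]$ | $-\mathcal S(t-s)L(s)$ | $\dot u-\lambda u$ | $\beta_\lambda$ |

Our estimators, the second for Hilbert spaces, are
$$
\varepsilon_N(t):=\inf_{\lambda,\vartheta}N(K_{\lambda,\vartheta},m_\lambda),\qquad \varepsilon_\Gamma(t):=\inf_{\lambda,\vartheta}\Gamma(K_{\lambda,\vartheta},m_\lambda).
$$
They depend on the residual only through its profile. For $\vartheta=0$, all they retain about $u$ is that it belongs to
$$
\mathcal B_\lambda:=\{\hat u\in W^{1,1}:\ \|\hat u(t)\|\le a(t),\ \|\dot{\hat u}-\lambda\hat u\|\le\beta_\lambda\}.
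$$
For a suitable rate $\lambda$, this loses only a constant factor.

**Lemma 3.2.** *For $\eta>0$, let $a_\eta:=(a^2+\eta^2)^{1/2}$ and $\nu:=(b^2-\dot a_\eta^2)^{1/2}$. Set*
$$
(\lambda_\eta,c):=\begin{cases}\big((\dot a_\eta+\nu/\sqrt2)/a_\eta,\ 3\big)&\text{if $U$ is a Hilbert space},\\ \big(2b/a_\eta,\ 9\big)&\text{otherwise}.\end{cases} \tag{3.2}
$$
*Then for every $\hat u\in\mathcal B_{\lambda_\eta}$ there is $\check u\in\mathcal B$ with $\|\hat u-c\check u\|_W\le c\rho_\eta$, where*
$$
\rho_\eta:=\eta+2\int_0^t\frac{\eta\,b}{a+\eta}\,ds\longrightarrow0\qquad(\eta\to0).
$$

*Proof.* Write $\lambda=\lambda_\eta$. Since $|\dot a_\eta|\le b$, the function $\nu$ is well defined and $\lambda\in L^1$. Every $f\in W^{1,1}$ satisfies
$$
f(s)=e^{\Lambda(s)-\Lambda(t)}f(t)+\int_s^te^{\Lambda(s)-\Lambda(\sigma)}(\lambda f-\dot f)(\sigma)\,d\sigma .
$$
Applying this to $\hat u$ and to $a_\eta$, we obtain for every $C\ge1$
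$$
\beta_\lambda\le C(\lambda a_\eta-\dot a_\eta)\quad\Longrightarrow\quad\|\hat u\|\le Ca_\eta. \tag{3.3}
$$

In the Banach case, $\beta_\lambda\le3b$ and $\lambda a_\eta-\dot a_\eta\ge b$. Hence $\|\hat u\|\le3a_\eta$ and $\|\dot{\hat u}\|\le\beta_\lambda+3\lambda a_\eta\le9b$.

In the Hilbert case, $a\dot a=a_\eta\dot a_\eta$ and $\lambda a_\eta-\dot a_\eta=\nu/\sqrt2$. Therefore
$$
\beta_\lambda^2\le\nu^2+(\lambda a_\eta-\dot a_\eta)^2=\tfrac32\nu^2 .
$$
Now (3.3) gives $\|\hat u\|\le\sqrt3\,a_\eta$. By the Cauchy–Schwarz inequality,
$$
\|\dot{\hat u}\|\le\beta_\lambda+\sqrt3\,|\lambda|a_\eta\le\sqrt3\,|\dot a_\eta|+\sqrt6\,\nu\le3b .
$$

In both cases $v:=\hat u/c$ satisfies $\|v\|\le a+\eta$ and $\|\dot v\|\le b$. Put $\chi:=a/(a+\eta)$ and $\check u:=\chi v$. Since $|\dot\chi|\,\|v\|\le(1-\chi)b$, we have $\check u\in\mathcal B$ and
$$
\|v-\check u\|_W\le\eta+2\int_0^t(1-\chi)b\,ds=\rho_\eta .
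$$
Finally, $\rho_\eta\to0$ by dominated convergence, because $b=0$ on $\{a=0\}$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let Assumption 2.1 hold and consider any residual.*

1. *We have $\|\mathrm e(t)\|\le\varepsilon_N(t)\le9\,\mathcal W(t)$. If $U$ is a Hilbert space, then 9 can be replaced by 3.*
2. *If $Z$ and $U$ are Hilbert spaces, then*
$$
\|\mathrm e(t)\|\le\varepsilon_\Gamma(t)\le c_\star\mathcal W(t),\qquad c_\star:=3\sqrt{\pi/2}<3.76 .
$$
3. *For $J=\mathfrak D_0$, both estimators are at most the bound $\varepsilon(t)$ of Theorem 1.1.*

*Statements 1 and 2 remain true if the infima are restricted to $\vartheta=0$ and the rates (3.2), which depend neither on $t$ nor on the operators.*

*Proof.* The estimators bound the error by Lemma 3.1, (2.2), and Lemma 2.3.

Take $\vartheta=0$ and $\lambda=\lambda_\eta$, and let $\|y\|\le m_\lambda$. Denote the first, second, third, and fifth components of $y$ by $g,\hat\xi,\hat\delta,v$. The solution of $\dot{\hat u}-\lambda\hat u=v$, $\hat u(t)=g$, lies in $\mathcal B_\lambda$. By Lemma 3.1, $\int_XK_{\lambda,0}\,y\,dx$ is the error of the residual $(\hat\xi,\hat\delta,\hat u)$. With $\check u$ from Lemma 3.2, write
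$$
(\hat\xi,\hat\delta,\hat u)=c\,(\hat\xi/c,\hat\delta/c,\check u)+(0,0,\hat u-c\check u).
$$
The residual $(\hat\xi/c,\hat\delta/c,\check u)$ is one of those in Definition 2.2. Hence
$$
N(K_{\lambda_\eta,0},m_{\lambda_\eta})\le c\,\mathcal W(t)+c\,\|\Phi\|\,\rho_\eta .
$$
Letting $\eta\to0$ proves statement 1. Statement 2 follows from Lemma 2.3.

For $J=\mathfrak D_0$, the choice $\lambda=0$, $\vartheta=1$ gives $L\equiv\mathfrak D_0$ and $\beta_0=b$. Both $N$ and $\Gamma$ are then at most $\int_Xm_0\|K_{0,1}\|\,dx\le\varepsilon(t)$. ∎

Thus no monotone bound based on the profile improves on $\varepsilon_\Gamma$ by more than the factor $c_\star$, for any system or residual. The next result covers non-monotone bounds as well. Let $\mathcal W_=(t)$ be the supremum of the error over residuals with *exactly* the given profile. Every valid function of the profile is at least $\mathcal W_=(t)$.

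**Proposition 3.4.** *Let $Z$ and $U$ be Hilbert spaces with $d:=\dim U\in[2,\infty]$, and let $a>0$ on $[0,t]$. Then*
$$
\mathcal W_=(t)\le\varepsilon_\Gamma(t)\le\frac{c_\star}{1-1/d}\,\mathcal W_=(t).
$$

*Proof.* Only the second inequality needs proof. Since $a>0$, we may take $\eta=0$ in (3.2), so that $\nu^2=b^2-\dot a^2$. Fix a unit vector $z\in Z$, and put
$$
\ell(\hat u):=\langle z,\Phi\hat u\rangle,\qquad \ell_*:=\sup\{\ell(\hat u):\|\hat u\|=a,\ \|\dot{\hat u}\|=b\}.
$$
The three parts of a residual can be chosen independently. As noted after (2.2), the parts $\hat\xi$ and $\hat\delta$ may be taken with exactly the prescribed norms. By Lemma 2.3, it therefore suffices to show
$$
(1-1/d)\,\ell(\hat u)\le3\ell_*\qquad\text{for all }\hat u\in\mathcal B_{\lambda_0}. \tag{3.4}
$$

We first claim that $\ell(aV)\le\ell_*$ whenever $V\in W^{1,1}$ takes values in the unit sphere and $a\|\dot V\|\le\nu$. Divide $[0,t]$ into $k$ equal intervals. On each, the spherical distance between the endpoint values of $V$ is at most $\int\nu/a$. We can therefore join them at speed exactly $\nu/a$, by following a great circle past the target and returning. The resulting curves $V_k$ converge uniformly to $V$. Moreover, $aV_k$ has norm $a$ and speed $(\dot a^2+\nu^2)^{1/2}=b$.

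The differences $f_k:=a(V_k-V)$ tend to zero uniformly and satisfy $\|\dot f_k\|\le2b$. Approximating the continuous function $\mathfrak D_0^*\mathcal S(t-s)^*z$ uniformly by step functions shows that $\ell(f_k)\to0$. This proves the claim.

Now let $\hat u\in\mathcal B_{\lambda_0}$ and $w:=\hat u/(3a)$. We have
$$
3a\dot w=(\dot{\hat u}-\lambda_0\hat u)+\frac{\nu}{\sqrt2\,a}\,\hat u .
$$
The estimates in the proof of Lemma 3.2 thus give $\|w\|^2\le\frac13$ and $a^2\|\dot w\|^2\le\frac23\nu^2$. For a unit vector $g\in U$, let $P_g$ be the orthogonal projection onto $g^\perp$, and set
$$
V_\pm:=P_gw\pm(1-\|P_gw\|^2)^{1/2}g .
$$
Then $\|V_\pm\|=1$ and $\|\dot V_\pm\|^2\le\|\dot w\|^2/(1-\|w\|^2)\le\nu^2/a^2$. Averaging the claim over both signs gives $\ell(P_g\hat u)\le3\ell_*$.

If $d<\infty$, averaging over an orthonormal basis yields (3.4). If $d=\infty$, then $P_g\hat u\to\hat u$ in $W^{1,1}$ along an orthonormal sequence, which again yields (3.4). ∎

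**Remark 3.5.** For any positive $p\in L^1(X)$, (3.1) and the Cauchy–Schwarz inequality give
$$
\|\mathrm e(t)\|^2\le\Big\|\int_Xp\,K_{\lambda,\vartheta}K_{\lambda,\vartheta}^*\,dx\Big\|\int_X\frac{\|y\|^2}{p}\,dx .
$$
Once the Gramian is known, this weighted least-squares loss certifies every network for the same system.

We turn to numerical approximation. For the rest of the paper, **$Z$ and $U$ are Hilbert spaces and $J=0$**. The response to a constant boundary input is
$$
F(s):=(I-\mathcal S(s))\mathfrak D_0+\int_0^s\mathcal S(\sigma)\mathfrak A\mathfrak D_0\,d\sigma ,
$$
and integration by parts gives
$$
\Phi u=F(t)u(0)+\int_0^tF(t-s)\dot u(s)\,ds. \tag{3.5}
$$
Let $Z_n\subseteq Z$ be finite-dimensional, and let $F_n\colon[0,t]\to\mathcal L(U,Z_n)$ be a continuous approximation of $F$. Given $\lambda$, solve
$$
\dot H_n(s)=\lambda(s)\big(F_n(t-s)-H_n(s)\big),\qquad H_n(0)=F_n(t).
$$
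Consider the kernel with the two components $H_n(t)$ and $F_n(t-s)-H_n(s)$, with amplitudes $a(t)$ and $\beta_\lambda(s)$. Let $\gamma_n(t)$ be the infimum over $\lambda$ of its norm $\Gamma$. The Gramians involved are matrices of size $\dim Z_n$.

**Theorem 3.6.** *If $\|F(s)-F_n(s)\|\le\tau_n$ on $[0,t]$, then*
$$
\|\mathrm e(t)\|\le Me^{\omega t}\|\delta_0\|+\int_0^tMe^{\omega(t-s)}\|\delta(s)\|\,ds+\gamma_n(t)+\tau_n\|u\|_W, \tag{3.6}
$$
*and*
$$
\gamma_n(t)+\tau_n\|u\|_W\le c_\star\mathcal W_{\mathrm b}(t)+(1+c_\star)\,\tau_n\|u\|_W. \tag{3.7}
$$

*Proof.* Define $\Phi_n$ by (3.5) with $F_n$ in place of $F$. Then $\|(\Phi-\Phi_n)\hat u\|\le\tau_n\|u\|_W$ for all $\hat u\in\mathcal B$. Integrating the derivative of $H_n\hat u$ gives, for every $\hat u\in W^{1,1}$,
$$
\Phi_n\hat u=H_n(t)\hat u(t)+\int_0^t\big(F_n(t-s)-H_n(s)\big)(\dot{\hat u}-\lambda\hat u)(s)\,ds .
$$
The norm $N$ of the discrete kernel therefore equals $\sup_{\hat u\in\mathcal B_\lambda}\|\Phi_n\hat u\|$. Lemmas 2.3 and 3.2 yield
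$$
\|\Phi_nu\|\le\gamma_n(t)\le c_\star\sup_{\hat u\in\mathcal B}\|\Phi_n\hat u\|\le c_\star\big(\mathcal W_{\mathrm b}(t)+\tau_n\|u\|_W\big).
$$
Both claims follow, using (2.1) for the first. ∎

The tolerance $\tau_n$ can itself be obtained from a residual.

**Proposition 3.7.** *Let $Z_n\subseteq D(\mathcal A)$, $V_n\in C^1([0,t];\mathcal L(U,Z_n))$, and $F_n:=V_n-V_n(0)$. With $M_t:=M\max\{1,e^{\omega t}\}$, one may take*
$$
\tau_n:=(1+M_t)\|\mathfrak D_0+V_n(0)\|+M_t\int_0^t\|\mathfrak A\mathfrak D_0+\mathcal AV_n-\dot V_n\|\,ds. \tag{3.8}
$$
*Suppose in addition that $\mathfrak D_0$ and $\mathfrak A\mathfrak D_0$ are compact, and that the $Z_n$ are nested with union a core of $\mathcal A$. Then the infimum of (3.8) over polynomials $V_n$ of degree at most $n$ tends to zero.*

*Proof.* Variation of constants for $V_n$ gives
$$
F(s)-F_n(s)=(I-\mathcal S(s))(\mathfrak D_0+V_n(0))+\int_0^s\mathcal S(s-\sigma)\big(\mathfrak A\mathfrak D_0+\mathcal AV_n-\dot V_n\big)(\sigma)\,d\sigma,
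$$
which proves the first claim.

For the second, approximate $\mathfrak D_0$ and $\mathfrak A\mathfrak D_0$ in norm by finite-rank operators $D$ and $B$ with ranges in $D(\mathcal A^2)$. The function $V(s):=-\mathcal S(s)D+\int_0^s\mathcal S(\sigma)B\,d\sigma$ solves $\dot V=\mathcal AV+B$, so it makes (3.8) arbitrarily small. It is $C^1$ in the graph norm of $\mathcal A$ and factors through a fixed finite-dimensional subspace of $U$. By the Weierstrass theorem and the core property, it is a $C^1$-limit in that norm of polynomials with coefficients in $\bigcup_n\mathcal L(U,Z_n)$. The expression (3.8) is continuous under such limits. ∎

Suppose now that the system is $L^p$-admissible for some $p\in[1,\infty]$, so that $\|\Phi\hat u\|\le\kappa\|\hat u\|_{L^p}$. Then (3.7) bounds the boundary part of the certificate by
$$
3.76\,\kappa\,\|\delta_{\mathrm b}\|_{L^p}+4.76\,\tau_n\|\delta_{\mathrm b}\|_W .
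$$
The computation uses neither $p$ nor $\kappa$, and the discretizations need not be uniformly admissible.

For self-adjoint generators, we can dispense with the optimization and with the derivative. In this case $F$ is continuously differentiable in norm for $s>0$, with $\dot F(s)=\mathcal S(s)\mathfrak A\mathfrak D_0-\mathcal A\mathcal S(s)\mathfrak D_0$. Admissibility criteria for analytic semigroups in fixed function spaces are known; see [HL05, JSZ19]. The following bound is nearly optimal for each individual $a$.

**Theorem 3.8.** *Let $\mathcal A$ be self-adjoint, put $k(s):=\|\dot F(s)\|$, and define*
$$
Q:=\int_0^t\!\!\int_0^tk\Big(\frac{s+s'}2\Big)^2a(t-s)\,a(t-s')\,ds\,ds'\in[0,\infty].
$$
*Then*
$$
\|\Phi u\|\le\sqrt Q\le4\,\sup\{\|\Phi\hat u\|:\hat u\in W^{1,1},\ \|\hat u\|\le a\}.
$$

*Proof.* Integration by parts in (3.5) gives $\Phi u=\lim_{h\downarrow0}\int_h^t\dot F(s)u(t-s)\,ds$. Since $\dot F(s+\sigma)=\mathcal S(\sigma)\dot F(s)$ and $\mathcal S$ is self-adjoint,
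$$
\dot F(s)^*\dot F(s')=\dot F\big(\tfrac{s+s'}2\big)^*\dot F\big(\tfrac{s+s'}2\big). \tag{3.9}
$$
Expanding $\|\Phi u\|^2$ proves the first inequality.

Each $\mathcal S(\sigma)$ is injective, so $\ker\dot F(s)$ does not depend on $s$. We may thus assume $k>0$. For unit vectors $g$ outside this kernel, $\psi_g(s):=\log\|\dot F(s)g\|$ is convex by (3.9) and the Cauchy–Schwarz inequality. Hence $\psi:=\log k=\sup_g\psi_g$ is convex. For $x\le y$, put
$$
\Delta(x,y):=\psi(x)+\psi(y)-2\psi\big(\tfrac{x+y}2\big)=\int_x^y\min\{\sigma-x,y-\sigma\}\,d\psi'(\sigma).
$$
This function is continuous, nonnegative, and superadditive over adjacent intervals.

Fix $h\in(0,t)$ and $\theta:=\log\frac32$. Divide $[h,t]$ into consecutive intervals $I_j$ with $\Delta(I_j)=\theta$, except that $\Delta\le\theta$ on the last one. By superadditivity, there are finitely many. For $s\in I_i$, $s'\in I_j$, and $i<j$,
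$$
k\big(\tfrac{s+s'}2\big)^2=k(s)k(s')e^{-\Delta(s,s')}\le k(s)k(s')\big(\tfrac23\big)^{j-i-1}.
$$
Let $\alpha_j:=\int_{I_j}k(s)a(t-s)\,ds$, and let $Q_h$ be the part of $Q$ over $[h,t]^2$. Using also $\Delta\ge0$ on the diagonal blocks, we obtain
$$
Q_h\le\Big(1+2\sum_{l\ge0}\big(\tfrac23\big)^l\Big)\sum_j\alpha_j^2=7\sum_j\alpha_j^2. \tag{3.10}
$$

Let $\eta>0$. Choose a unit vector $g_j$ with $\psi_{g_j}\ge\psi-\eta$ at the midpoint of $I_j$, and let $\ell_j$ be a supporting line of $\psi_{g_j}$ there. The function $\psi-\ell_j$ is convex and nonnegative, and its values at the endpoints of $I_j$ sum to at most $\theta+2\eta$. Hence $\ell_j\ge\psi-\theta-2\eta$ on $I_j$. By (3.9), for $s,s'\in I_j$,
$$
\langle\dot F(s)g_j,\dot F(s')g_j\rangle\ge e^{\ell_j(s)+\ell_j(s')}\ge\tfrac49e^{-4\eta}k(s)k(s').
$$
So $y_j:=\int_{I_j}a(t-s)\dot F(s)g_j\,ds$ satisfies $\|y_j\|^2\ge\frac49e^{-4\eta}\alpha_j^2$. Averaging over signs and using (3.10), we find signs with
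$$
\Big\|\sum_j\pm y_j\Big\|^2\ge\sum_j\|y_j\|^2\ge\tfrac4{63}e^{-4\eta}Q_h .
$$

Set $\hat u(t-s):=\pm a(t-s)g_j$ for $s\in I_j$, and $\hat u(t-s):=0$ for $s<h$. Multiply by Lipschitz cutoffs with values in $[0,1]$ that vanish at the division points and tend to one almost everywhere. This gives inputs in $W^{1,1}$, bounded by $a$, whose responses tend to $\sum_j\pm y_j$. Letting $\eta,h\to0$ completes the proof, since $63/4<16$. ∎

For a general semigroup, the results lead to the following procedure.

1. *Discretization.* Compute $F_n$ and the tolerance (3.8). This does not involve the network.
2. *Choice of the rate.* Measure the profile and take $\lambda_\eta$ from (3.2) with a small $\eta$.
3. *Evaluation.* Optimize the weight $q$ and insert the result into (3.6). Every $\lambda$ and $q$ give a valid bound, so the optimization may be stopped at any point.

## 4. Examples

We evaluate the bounds analytically for a parabolic and a dispersive problem.

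### 4.1. One-dimensional heat equation

As in [HU25b, Sec. 4.1], let $Z=L^2(0,1)$ and $\mathfrak A=\alpha\partial_x^2$, with Dirichlet data in the Euclidean space $U=\mathbb R^2$. Take $\mathfrak D_0g=(1-x)g_1+xg_2$, and put $\mu_j:=\alpha\pi^2j^2$ and $g_*:=(1,1)/\sqrt2$.

We use a monotonicity argument familiar from ISS theory [MKK19]. By the maximum principle and the identity $F(s+\sigma)-F(s)=\mathcal S(s)F(\sigma)$, the operator $\dot F(s)$ preserves positivity. So the matrix $\dot F(s)^*\dot F(s)$ has nonnegative entries, and its diagonal entries agree by symmetry. Hence $k(s)=\|\dot F(s)g_*\|$ for all $s$.

The input $ag_*$ belongs to $\mathcal B$ and, by (3.9), attains $\sqrt Q$. In the basis $\sqrt2\sin(j\pi x)$, the coefficients of $\mathfrak D_0g_*$ are $2/(\pi j)$ for odd $j$ and zero otherwise. Thus
$$
\mathcal W_{\mathrm b}(t)^2=Q=\sum_{j\text{ odd}}\frac4{\pi^2j^2}\Big(\int_0^t\mu_je^{-\mu_j(t-s)}\|\delta_{\mathrm b}(s)\|\,ds\Big)^2\le\tfrac12\|\delta_{\mathrm b}\|_{L^\infty}^2 .
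$$
Here Theorem 3.8 is exact, and knowing $\|\dot\delta_{\mathrm b}\|$ does not reduce the worst-case error.

### 4.2. One-dimensional Schrödinger equation

Let $Z=L^2(0,\pi;\mathbb C)$, $U=\mathbb C$, and $\mathfrak A=\mathrm i\partial_x^2$ on $\{z\in H^2:z(\pi)=0\}$. Let $\mathfrak Dz=z(0)$ and $t=2\pi$. For an input $\hat u$, put
$$
c_j:=\int_0^{2\pi}e^{\mathrm ij^2s}\hat u(s)\,ds,\qquad d_j:=\int_0^{2\pi}e^{\mathrm ij^2s}\dot{\hat u}(s)\,ds .
$$
Expanding (2.1) in sines, with $\mathfrak D_0g=(1-x/\pi)g$, gives
$$
\|\Phi\hat u\|^2=\frac2\pi\sum_{j\ge1}j^2|c_j|^2,\qquad \mathrm ij^2c_j=\hat u(2\pi)-\hat u(0)-d_j .
$$
Consider $\delta_0=0$, $\delta=0$, and $\delta_{\mathrm b}(s)=e^{-\mathrm il^2s}$ for an integer $l\ge1$. Then $a=1$, $b=l^2$, and $\|\mathrm e(t)\|^2=8\pi l^2$. In particular, no finite bound in terms of $a$ alone exists.

For $\hat u\in\mathcal B$, Bessel's inequality gives $\sum|c_j|^2\le4\pi^2$ and $\sum|d_j|^2\le4\pi^2l^4$. Splitting the sum at $j=l$,
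$$
\sum_jj^2|c_j|^2\le4\pi^2l^2+\sum_{j>l}\frac{8+2|d_j|^2}{j^2}\le12\pi^2l^2+\frac8l\le13\pi^2l^2 .
$$
Hence $\mathcal W(t)^2\le26\pi l^2$, and Theorem 3.3 yields
$$
\|\mathrm e(t)\|\le\varepsilon_\Gamma(t)\le7\,\|\mathrm e(t)\|\qquad\text{for all }l .
$$

Now take any lifting and put $\varphi:=\mathfrak D_01$. Since the semigroup is unitary, the bound of Theorem 1.1 satisfies $\varepsilon(t)\ge2\pi(\|\varphi''\|+l^2\|\varphi\|)$. The trace inequality on $(0,1/l)$ reads
$$
1=|\varphi(0)|\le C\big(l^{1/2}\|\varphi\|+l^{-3/2}\|\varphi''\|\big),
$$
so $\varepsilon(t)\ge2\pi C^{-1}l^{3/2}$. Theorem 1.1 therefore overestimates the error by a factor of order at least $l$ for a fixed lifting, and at least $l^{1/2}$ even if the lifting is optimized for each $l$.

## 5. Discussion

Letting the lifting evolve at the rate (3.2) turns Theorem 1.1 into a certificate that is optimal up to a universal factor. It matches every ISS bound up to that factor, and it remains nearly optimal for systems that have no such bound.

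The optimality is relative to the profile and to the class of all residuals. Methods that use the directions of the residuals, or the network architecture, may do better. The estimators also need more information about the system than the four constants in Theorem 1.1. As there, we assume $\delta_{\mathrm b}\in W^{1,1}$, and a numerical certificate must account for quadrature errors. We have not studied the computational cost on trained networks, and we do not claim that the factors 9, $c_\star$, and 4 are the smallest possible.

## Appendix A. Proof of the Gramian estimate

We prove Lemma 2.3 by the classical Gaussian argument; cf. [Pis12, Sec. 5]. For $\|z\|\le1$, the Cauchy–Schwarz inequality gives
$$
\Big(\int_Xm\|K^*z\|\,dx\Big)^2\le\langle G_qz,z\rangle\int_Xmq\,dx ,
$$
so $N\le\Gamma$. Taking $q=\|K\|+\eta$ and letting $\eta\to0$ gives $\Gamma\le\int_Xm\|K\|\,dx$.

Let $\mathcal C$ be the set of functions $\phi=\sum_j\|K^*z_j\|^2$, for finite families with $\sum_j\|z_j\|^2\le1$. This set is convex and uniformly bounded. Given such a family, put $\zeta:=\sum_jg_jz_j$ with independent standard Gaussian variables $g_j$.

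For fixed $x$, diagonalizing the covariance shows that $\|K(x)^*\zeta\|^2$ has the law of $\phi(x)\sum_ip_ig_i^2$, with $p_i\ge0$ and $\sum_ip_i=1$. Since $(\sum_ip_ig_i^2)^{1/2}\ge\sum_ip_i|g_i|$, we have $\mathbb E\|K(x)^*\zeta\|\ge\sqrt{2/\pi}\,\sqrt{\phi(x)}$. Consequently,
$$
\int_Xm\sqrt\phi\,dx\le\sqrt{\pi/2}\;N\;\mathbb E\|\zeta\|\le\sqrt{\pi/2}\;N. \tag{A.1}
$$

For $\eta>0$, the functional $\Psi(\phi):=\int_Xm\sqrt{\phi+\eta}\,dx$ is concave and continuous on the closure of $\mathcal C$ in $L^2(m\,dx)$. This closure is weakly compact, so $\Psi$ has a maximizer $\phi_*$ there. Put $q:=\sqrt{\phi_*+\eta}$. Differentiating along the segment from $\phi_*$ to any $\phi\in\mathcal C$ gives
$$
\int_X\frac{m\phi}q\,dx\le\int_X\frac{m\phi_*}q\,dx\le\int_Xmq\,dx .
$$
With $\phi=\|K^*z\|^2$, this shows $\|G_q\|\le\int_Xmq\,dx=\Psi(\phi_*)$. By (A.1) and continuity,
$$
\Gamma\le\Psi(\phi_*)\le\sqrt{\pi/2}\;N+\sqrt\eta\int_Xm\,dx .
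$$
Letting $\eta\to0$ finishes the proof. ∎
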